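# Information-theoretic Limits for Testing Community Structures from a Maximum Spanning Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weighted network is often dichotomized before it is analyzed. Yuan and Shang showed that, for exponential weights, a fixed threshold changes the limit for testing community structure only by a constant factor. A popular way to avoid choosing a threshold is to keep the maximum spanning tree. In this paper, we study what this tree retains in the weighted stochastic block model. There are three results. (a) Unless the upper tails of the two weight distributions are separated to within $n^{-1/3+o(1)}$, the tree is asymptotically equal in total variation to the tree of a network without communities. (b) Beyond this limit, when the heavy edges lie within communities, a distribution-free test is consistent, and deleting one edge recovers the communities. (c) When the heavy edges lie between communities, no test is ever consistent, although the communities can be recovered beyond the same limit. For exponential weights, the sharp testing limit is a ratio of means equal to $4/3$, compared with $1+2/\sqrt n$ for the whole network.

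## 1. Introduction

Most methods for community structure are designed for binary networks, so weighted networks are routinely converted to binary ones. Yuan and Shang [16] quantified the cost of this step for hypothesis testing. They derived the sharp testing limit for exponential-family weights, and a second limit for the graph of all weights above a fixed threshold. In both cases the parameters need only differ by order $n^{-1/2}$, with a constant that depends on the threshold.

Practitioners often avoid the threshold by keeping the maximum spanning tree. This is standard in finance [11], and it has been advocated in neuroscience as an unbiased substitute for thresholding [15]. With its weights, the tree also determines the single-linkage dendrogram [7]. It is natural to ask how much information this dichotomization loses. To our knowledge, the question has not been studied.

The closest result is due to Dreveton, Chucri, Grossglauser and Thiran [4]. They proved that the union of all shortest paths of a weighted block model preserves its communities. That graph contains the optimal spanning tree but has order $n\log n$ edges. For networks without communities, the geometry of the tree is known to be governed by the near-critical random graph [1, 2], and we use this point of view. The usual tools for testing do not apply directly. A tree has no cycles to count, and its likelihood depends on the labels of all the pairs that were discarded.

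Our contributions are as follows.

(a) We show that the tree loses everything over a wide range of strong signals. No test and no estimator of the labels does better than random guessing, even if the weights on the tree are kept.

(b) We locate the end of this range up to powers of $\log n$, and give a test that is consistent beyond it. This yields sharp constants for exponential and normal weights.

(c) We find a regime in which the communities can be recovered from the tree, but their existence cannot be tested consistently.

Section 2 states the limits and compares them with those of [16]. Section 3 calibrates the test. The proofs are in Section 4.

### 1.1 Problem Formulation

We use the model of [16]. The nodes $i\in[n]$ have independent uniform labels $\sigma_i\in\{\pm1\}$. Given the labels, the weights $A_{ij}$, $i<j$, are independent, with law $P$ if $\sigma_i=\sigma_j$ and law $Q$ otherwise. The laws have densities $p,q$ and may depend on $n$. We observe only the edge set $T$ of the spanning tree of largest total weight, and test
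$$H_0:P=Q\qquad\text{versus}\qquad H_1:P\ne Q .$$
Minimum spanning trees are covered by replacing $A$ with $-A$.

Write $\mathbb P_1$ for the law under $(P,Q)$. The null law of $T$ does not depend on the common weight distribution, so we let $\mathbb P_0$ be the law under which all weights follow $F=(P+Q)/2$.

A test is *consistent* if both its error probabilities tend to zero. The *overlap* of an estimator $\hat\sigma\in\{\pm1\}^n$ is $|\sum_i\hat\sigma_i\sigma_i|/n$. The estimator *recovers the communities* if its overlap tends to one in $\mathbb P_1$-probability.

### 1.2 Notation

Let $\ell=\log n$. We write $a\lesssim b$ if $a\le Kb$ for an absolute constant $K$ and large $n$, and $a\asymp b$ if $a\lesssim b\lesssim a$. "Whp" means with probability tending to one. For a pair $e=ij$, put $\sigma_e=\sigma_i\sigma_j$. For $S\subset[n]$, put $M_S=\sum_{i\in S}\sigma_i$, and let $M=M_{[n]}$. The upper tail functions are $\bar P,\bar Q,\bar F$. Relative entropy is denoted by $\mathrm{KL}$.

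## 2. Sharp Limits and the Information Lost by the Tree

### 2.1 The Information-theoretic Limit

Define $x_t$ by $\bar F(x_t)=t/n$, so that each node has about $t$ weights above $x_t$. Let
$$\omega(t)=n\int_{x_t}^\infty\min\{p(x),q(x)\}\,dx .$$
If $p\ge q$ above $x_t$, then $\omega(t)=n\bar Q(x_t)$. In that case $\omega(1)/2$ is the probability that an edge heavier than $x_1$ joins different communities.

Deleting an edge $e$ splits $T$ into two parts. Let $n_e$ be the size of the smaller part, and define
$$\Delta(T)=\min_{e\in T}\Big(\frac12-\frac{n_e}{n}\Big).$$
The *balanced-edge (BE) test* rejects $H_0$ if $\Delta(T)\le\ell^{-25}$. The *BE estimator* gives opposite labels to the two sides of a minimizing edge.

**Theorem 2.1.** *For arbitrary densities $p,q$, we have the following.*

*(I) If $\omega(1)\ge n^{-1/3}\ell^{6}$, the total variation distance between the laws of $T$ under $\mathbb P_0$ and $\mathbb P_1$ tends to zero. Moreover, the expected overlap of every estimator based on $T$ tends to zero. Both statements remain true if the weights on $T$ are observed.*

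*(II) If $n\bar Q(x_{3\ell})\le n^{-1/3}\ell^{-30}$, the BE test is consistent and the BE estimator recovers the communities.*

Part (I) is stronger than inconsistency: the power of any test exceeds its size by $o(1)$. This holds even if all but a fraction $n^{-0.33}$ of the heavy edges lie within communities. We have not optimized the powers of $\ell$, and we do not determine what happens between the two conditions.

### 2.2 Recovery without Detection

When the heavy edges tend to join different communities, testing and estimation separate.

**Theorem 2.2.** *Suppose that $p\le q$ on $(x_{3\ell},\infty)$.*

*(I) No test based on $T$ is consistent.*

*(II) If also $n\bar P(x_{3\ell})\le n^{-1/3}\ell^{-30}$, the proper two-colouring of $T$ recovers the communities.*

### 2.3 Information Loss of the Spanning Tree

For fixed distributions, the limits depend on one tail exponent.

**Corollary 2.3.** *Let $P,Q$ be fixed and unbounded above. Suppose that $p-q$ does not change sign for large $x$, and that $\log\bar Q(x)/\log\bar P(x)\to\rho\in(0,\infty)$ as $x\to\infty$.*

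*(I) If $\rho>4/3$, the BE test is consistent and the communities can be recovered from $T$.*

*(II) If $3/4<\rho<4/3$, no test or estimator based on $T$ is asymptotically better than random guessing.*

*(III) If $\rho<3/4$, the communities can be recovered from $T$, but no test is consistent.*

**Example 1 (Exponential distribution).** Let $P,Q$ be exponential. Then $\rho$ is the mean of $P$ divided by the mean of $Q$. For $\rho>1$, the testing limits are as follows. The first two rows are from [16].

| Observation | Limit for $\rho$ |
|---|---|
| All weights | $1+2/\sqrt n$ |
| Best fixed threshold | about $1+2.49/\sqrt n$ |
| Maximum spanning tree | $4/3$ |

Sparsity does not explain this loss. The graph of weights above $x_2$ has about as many edges as $T$. For every fixed $\rho>1$, it is a block model with edge probabilities $a/n$ and $b/n$, where $a\to4$ and $b\to0$. This is well beyond the testing limit $(a-b)^2=2(a+b)$ of [12].

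For the *minimum* spanning tree with fixed exponential rates, $\omega(1)$ tends to a positive constant. Thus Theorem 2.1(I) applies whatever the two rates are. In the same model, the union of shortest paths recovers the communities whenever the rates differ [4].

**Example 2 (Normal distribution).** For fixed normal laws, $\rho$ is the variance of $P$ divided by the variance of $Q$. In particular, with equal variances, no fixed difference of means is visible in $T$.

Now let $P=N(c\sqrt{\log n},1)$ and $Q=N(0,1)$ with $c>0$. Both $\omega(1)$ and $n\bar Q(x_{3\ell})$ equal $n^{1-(c+\sqrt2)^2/2+o(1)}$. The sharp limit is therefore
$$c=\sqrt{8/3}-\sqrt2\approx0.219 .$$

## 3. A Practical Test

The statistic $\Delta(T)$ can be computed from $T$ in linear time, and it requires no knowledge of $P$ or $Q$. The cutoff $\ell^{-25}$ is only a device for the proof. Since the null law is distribution-free, the test can instead be calibrated by simulation.

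**Corollary 3.1.** *Fix $B\ge1$. Generate $B$ independent trees from uniform weights, and reject $H_0$ if $\Delta(T)$ is smaller than all the simulated values. This test has level at most $1/(B+1)$ for every $n$. Its power tends to one under the condition of Theorem 2.1(II).*

## 4. Proof of Main Results

### 4.1 Preliminary Lemmas

Call $W_e=n\bar F(A_e)$ the *arrival time* of $e$. Let $\theta(t)\in[-1,1]$ be the value of $(p-q)/(p+q)$ at $x_t$, and let $\Theta(t)=\int_0^t\theta$. Under $\mathbb P_0$, the arrival times are uniform on $[0,n]$. Under $\mathbb P_1$, given $\sigma$, they have densities $(1+\theta(t)\sigma_e)/n$. Also,
$$\omega(t)=\int_0^t(1-|\theta|),\qquad n\bar P(x_t)=t+\Theta(t),\qquad n\bar Q(x_t)=t-\Theta(t).$$

Kruskal's algorithm builds $T$ by accepting each arriving edge that closes no cycle. Let $T_t$ be the forest at time $t$. It has the same components as the graph of all edges that have arrived. Let $\mathcal C_t(v)$ be the component of $v$.

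**Lemma 4.1.** *Fix $t\le3\ell$ and write $\Theta=\Theta(t)$. With $\mathbb P_1$-probability at least $1-n^{-10}$, every component $C$ at time $t$ satisfies*
$$x=1-e^{-tx}\cosh(\Theta y)+O(r),\qquad y=e^{-tx}\sinh(\Theta y)+O(r),\tag{1}$$
*where $x=|C|/n$, $y=M_C/n$ and $r=\ell\sqrt{|C|}/n$.*

*Proof.* Condition on $\sigma$, and let $n_\pm=(n\pm M)/2$. By Hoeffding's inequality, we may assume $|M|\le5\sqrt{n\ell}$.

As in [9], $\mathcal C_t(v)$ has the law of the set reachable from $v$ in the digraph with independent arcs of the same probabilities, loops included. Indeed, the two breadth-first explorations have the same law.

Let $S\ni v$ have $k_\pm$ nodes of label $\pm$, and put $k=|S|$. A node of label $\pm$ receives an arc from $S$ with probability
$$z_\pm=1-\Big(1-\frac{t+\Theta}n\Big)^{k_\pm}\Big(1-\frac{t-\Theta}n\Big)^{k_\mp},$$
independently over nodes. If $S$ is the reachable set, then among nodes other than $v$, exactly those in $S$ receive such an arc. So if $\sigma_v=+1$, the component has composition $(k_+,k_-)$ with probability at most
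$$\mathbb P(\mathrm{Bin}(n_+-1,z_+)=k_+-1)\;\mathbb P(\mathrm{Bin}(n_-,z_-)=k_-).$$
The case $\sigma_v=-1$ is symmetric.

Chernoff's bound and a union bound over $v,k_+,k_-$ give $k_\pm=n_\pm z_\pm+O(\ell\sqrt k)$ for all components, outside probability $n^{-11}$. Since $z_\pm\le\sqrt{2tk/n}$, we have $|M|z_\pm\lesssim\ell\sqrt k$. Also $z_\pm=1-e^{-(tx\pm\Theta y)}+O(k\ell^2/n^2)$. Hence $x\pm y=1-e^{-(tx\pm\Theta y)}+O(r)$, which is (1). ∎

Given $\delta_0\to0$ with $n\delta_0^3/\ell^2\to\infty$, put
$$t_0=1+\delta_0,\qquad\delta(t)=\min\{1,\max(\delta_0,|t-1|)\}.$$
Note that $\int_0^{3\ell}dt/\delta(t)\lesssim\ell$.

We shall use the standard bound
$$\mathbb E_0\min(|\mathcal C_t(v)|,s)\lesssim\delta s+\sqrt s\qquad(t\le1+\delta,\ 0\le\delta\le1).\tag{2}$$
It follows by domination by a branching process with $\mathrm{Bin}(n,(1+\delta)/n)$ offspring. This process survives with probability $O(\delta)$ and has total size $k$ with probability $O(k^{-3/2})$.

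**Lemma 4.2.** *For an absolute constant $K$, the following hold whp under $\mathbb P_0$, simultaneously for all $t$.*

*(a) If $t\le1-\delta_0$, all components have size at most $K\ell^2/\delta(t)^2$.*

*(b) If $t\ge t_0$, the same is true except for one component $G(t)$, the giant. It satisfies $G(t)\supset G(t_0)$ and $\delta(t)n/4\le|G(t)|\le K\delta(t)n$.*

*(c) $\sum_v\min\{|\mathcal C_t(v)|,K\ell^2/\delta(t)^2\}\le n\ell^4/\delta(t)$.*

*Proof.* Whp the graph is connected by time $2\ell$, so consider $t\le2\ell$. Apply Lemma 4.1 with $\theta=0$ on a grid of mesh $n^{-5}$. Whp no two edges arrive in one grid cell. Thus, at all times, a component of size $k=nx$ satisfies
$$|f(x)|\lesssim\ell/\sqrt k,\qquad\text{where } f(x)=(1-e^{-tx})/x-1 .$$

Since $f\le t-1$, part (a) follows.

For $1<t\le2$, we have $t-1-2x\le f(x)\le t-1-x/4$. Also, $f$ increases with $t$. Hence for $t\ge t_0$, every component has either $k\lesssim\ell^2/\delta(t)^2$ or $\delta(t)/4\le x\lesssim\delta(t)$. At time $t_0$, whp the largest component has size $(2+o(1))\delta_0n$ and all others have size $o(\delta_0n)$ [3, 10]. Two components of the first kind cannot merge into one of the second kind, because $\ell^2/\delta_0^2=o(\delta_0n)$. This proves (b).

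Part (c) is trivial for $t\ge2$. Split $[0,2]$ into $O(\ell)$ intervals on which $\delta(t)$ varies by a factor of at most two. By monotonicity of the components, (2) and Markov's inequality, (c) fails on a given interval with probability $O(\ell^{-2})$. ∎

**Growth of the giant.** The *partition process* records which vertex sets merge and when. Under $\mathbb P_0$, given this process, the edges of $T$ are independent, and each has independent uniform endpoints in the two sets it merges.

Condition on a partition process satisfying Lemma 4.2. Let $G_0=G(t_0)$, and let $C_1,\dots,C_J$ be the components that join the giant afterwards, in order. We call them *pieces*. Put
$$G_k=G_{k-1}\cup C_k,\qquad c_k=|C_k|,\qquad g_k=|G_k|,\qquad a_k=c_k/g_k .$$
By Lemma 4.2(b), $c_k\lesssim\ell^2n^2/g_k^2$. Comparing sums with integrals gives
$$a_k\lesssim\frac{\ell^2n^2}{g_k^3},\qquad\sum_{j>k}a_j^2\lesssim\frac{\ell^2n^2}{g_k^3},\qquad\sum_ka_k\le\ell .\tag{3}$$

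The *descendants* of $S\subset G_k$ are the nodes whose tree path to $G_k$ first meets $G_k$ in $S$. They include $S$ itself. For $j\ge k$, let $X_j$ be the fraction of $G_j$ that descends from $S$. Since $C_j$ attaches to a uniform node of $G_{j-1}$,
$$X_j=X_{j-1}+a_j(I_j-X_{j-1}),\tag{4}$$
where $I_j$ is conditionally Bernoulli$(X_{j-1})$. So $X$ is a martingale, and
$$\mathrm{Var}(X_J\mid X_j)\le X_j\sum_{i>j}a_i^2.\tag{5}$$

### 4.2 Proof of Theorem 2.1(I)

We bound the information gained along Kruskal's algorithm. Its rate is controlled by posterior correlations between different components, and these are controlled by entropy. Throughout, $\delta_0=n^{-1/3}\ell^6/2$, so that $\omega(1)\ge2\delta_0$.

**Step 1: marks and likelihood.** We use the random-cluster representation familiar from broadcasting on trees [5]. Under $\mathbb P_0$, give an edge arriving at time $t$ the mark $\kappa_e=\operatorname{sign}\theta(t)$ with probability $|\theta(t)|$, and $\kappa_e=0$ otherwise. Under $\mathbb P_1$, given $\sigma$, multiply the law of $(W_e,\kappa_e)$ by $1+\kappa_e\sigma_e$. The arrival times then have the correct law.

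Let $\mathcal F_t$ be generated by $T_t$ with its times and marks. A *block* is a component of the subforest of edges with nonzero mark.

Let $b_e$ be the time at which the endpoints of $e$ become connected. A given marked forest is observed at time $t$ exactly when its edges have the given times and marks, and $W_e>b_e\wedge t$ for all other pairs. For $t\le3\ell$, put $h(t)=\Theta(t)/(n-t)$ and
$$\nu_t(\sigma)=2^{-n}\prod_{e\in T_t}(1+\kappa_e\sigma_e),\qquad\Lambda_t(\sigma)=\prod_{e\notin T_t}\big(1-h(b_e\wedge t)\sigma_e\big).$$
The likelihood ratio on $\mathcal F_t$ is $L_t=\sum_\sigma\nu_t(\sigma)\Lambda_t(\sigma)$, and the posterior law of $\sigma$ is $\pi_t=\nu_t\Lambda_t/L_t$.

Here $\nu_t$ is a probability measure. Under it, the labels in each block $B$ are determined up to one sign $\eta_B$, and these signs are independent and uniform.

The sum of $\sigma_e$ over pairs with $b_e>s$ equals $(M^2-\sum_CM_C^2)/2$, where $C$ ranges over the components at time $s$. Let $N_s$ be the number of these components. We have $\log(1+z)\le z$, $|h'|\le2/n$ and $\sum_{e\in T_t}W_e\le\int_0^tN_s\,ds$. Therefore
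$$\log\Lambda_t\le\frac12\int_0^th'(s)\Big(\sum_CM_C^2-M^2\Big)ds+\frac2n\int_0^tN_s\,ds.\tag{6}$$

**Step 2: blocks are small.**

**Lemma 4.3.** *Whp under $\mathbb P_0$, all blocks have size $O(\ell^2/\delta_0^2)$ for $t\le t_0$, and all blocks in $G(t)$ have size $O(\ell^3\delta(t)/\delta_0^3)$ for $t\ge t_0$.*

*Proof.* The edges of nonzero mark arriving by $t_0$ form an Erdős–Rényi graph with edge probability $(t_0-\omega(t_0))/n\le(1-\delta_0)/n$. Lemma 4.2(a) gives the first claim.

Condition on the partition process and on $\mathcal F_{t_0}$. Call the blocks of $G_0$ and the pieces $C_k$ *seeds*. Every later block of the giant lies among the descendants of one seed, as one sees by considering the first $G_k$ that it meets.

By (3) and the first claim, there is $\alpha\asymp\ell^2/(n\delta_0^3)$ that bounds every $a_j$, the sum $\sum_ja_j^2$, and the initial value of the martingale (4) for every seed. Put $z=15\alpha\ell$, and stop the martingale when it exceeds $2z$. Its increments are at most $\alpha$, and its predictable variation is at most $2z\alpha$. By Freedman's inequality [6], it exceeds $2z$ with probability at most
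$$\exp\Big(-\frac{z^2}{4z\alpha+2z\alpha/3}\Big)\le n^{-3}.$$
There are at most $n$ seeds. So whp every block in $G(t)$ has size at most $2z|G(t)|$. ∎

Let $\tau$ be the first time at which a conclusion of Lemma 4.2 or 4.3 fails, truncated at $3\ell$. It is an $\mathcal F_t$-stopping time, and $\mathbb P_0(\tau=3\ell)\to1$. For $t<\tau$, blocks $B,B'$ in different components satisfy
$$|B||B'|\lesssim\frac{\ell^5}{\delta_0^3\,\delta(t)}.\tag{7}$$

**Step 3: components are nearly balanced.**

**Lemma 4.4.** *Let $1/2\le t\le3\ell$ and $\zeta=1-|\Theta(t)|/t$, and suppose $n\zeta^3\ge\ell^3$. On the event of Lemma 4.1, every component satisfies*
$$|M_C|\lesssim\frac{\ell\sqrt{|C|}}{\max(\zeta,|C|/n)}.$$

*Proof.* Assume $y\ge0$ by symmetry. Put $u=tx$ and $\lambda=(1-\zeta)y/x\in[0,1]$, so that $\lambda u=|\Theta|y$. Differentiation in $u$ verifies the identity
$$\lambda(1-e^{-u}\cosh\lambda u)-e^{-u}\sinh\lambda u=(1-\lambda^2)\int_0^ue^{-z}\sinh(\lambda z)\,dz .$$
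By (1), the left side is at most $\lambda x-y+O(r)=-\zeta y+O(r)$. Since $u\ge x/2$, the right side is at least a constant times $\lambda(1-\lambda^2)x^2$. Therefore
$$\zeta y+(1-\lambda^2)(1-\zeta)xy\lesssim r.$$
This proves the claim if $x\le\zeta$. If $x>\zeta$, then $\lambda\le y/x\lesssim r/(\zeta x)\le\ell/\sqrt{n\zeta^3}\to0$. The same inequality then gives $xy\lesssim r$. ∎

For $s\ge1-\delta_0$, we have $s-|\Theta(s)|\ge\omega(s)\ge\delta_0$. So the lemma applies at time $s$ with $\zeta\ge\delta_0/s$.

Fix $s\le 3\ell$. On $\{s<\tau\}$, outside $\mathbb P_1$-probability $n^{-10}$, we claim that
$$\sum_CM_C^2\lesssim n\ell^4/\delta(s).\tag{8}$$
There are three cases.

- If $s<1-\delta_0$, use $M_C^2\le|C|^2$ and Lemma 4.2(a),(c).
- If $|s-1|\le\delta_0$, Lemma 4.4 gives $M_C^2\lesssim|C|\min(|C|,K\ell^2/\delta_0^2)$. Now use (c).
- If $s>t_0$, use (b) and (c) for the components other than the giant. Lemma 4.4 gives $M_{G(s)}^2\lesssim\ell^2n^2/|G(s)|\lesssim n\ell^2/\delta(s)$.

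**Step 4: the posterior is close to $\nu_t$ in entropy.** Let
$$D_t=\mathrm{KL}(\pi_t\|\nu_t)=\pi_t(\log\Lambda_t)-\log L_t.$$
We always have $\sum_CM_C^2\le n^2$ and $N_s\le n$, and $\mathbb E_1M^4\le3n^2$. Hence (6), (8) and Minkowski's inequality give
$$\mathbb E_1[(\log\Lambda_t)_+^2;\,t<\tau]\lesssim\ell^{10}.$$
Also $\mathbb P_1(L_t\le z)\le z$, so $\mathbb E_1(-\log L_t)_+^2\le2$. By Jensen's inequality,
$$\mathbb E_1[(1+D_t)^2;\,t<\tau]\lesssim\ell^{10}.\tag{9}$$

We now apply an entropic form of the level-two inequality [14, Chapter 9]:
$$\sum_{B\ne B'}\pi_t(\eta_B\eta_{B'})^2\lesssim(1+D_t)^2.\tag{10}$$
To prove it, let $f=\sum_{B<B'}f_{BB'}\eta_B\eta_{B'}$ with $\sum f_{BB'}^2=1$. Bonami's inequality gives $\|f\|_{L^k(\nu_t)}\le k-1$ for $k\ge2$. Thus $\nu_t(e^{cf})\le2$ for an absolute $c>0$. The variational formula for entropy gives $c\,\pi_t(f)\le D_t+\log2$. Maximizing over $f$ proves (10).

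**Step 5: the information rate.** Let $e$ join two components just before time $t$. The intensities under $\mathbb P_1$ and $\mathbb P_0$ for adding $e$ with mark $\kappa$ have ratio
$$R=\pi_{t-}\Big(\frac{1+\kappa\sigma_e}{1-h\sigma_e}\Big)=\frac{1+\kappa h+(\kappa+h)\pi_{t-}(\sigma_e)}{1-h^2},\qquad h=h(t).$$
Hence $(R-1)^2\lesssim\pi_{t-}(\sigma_e)^2+\ell^2/n^2$. The null intensity of $e$, summed over marks, is $1/(n-t)$.

By the likelihood formula for marked point processes [8], the relative entropy on $\mathcal F_\tau$ is the $\mathbb P_1$-expectation of the integral, up to $\tau$, of $R\log R-R+1$ against the null intensity. This integrand is at most $(R-1)^2$. Using (7), (10) and (9),
$$\mathrm{KL}\big(\mathbb P_1|_{\mathcal F_\tau}\,\|\,\mathbb P_0|_{\mathcal F_\tau}\big)\lesssim\frac{\ell^3}n+\frac1n\int_0^{3\ell}\frac{\ell^5\cdot\ell^{10}}{\delta_0^3\,\delta(t)}\,dt\lesssim\frac{\ell^{16}}{n\delta_0^3}\lesssim\ell^{-2}.$$
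By Pinsker's inequality, the total variation distance on $\mathcal F_\tau$ tends to zero.

The event $E=\{\tau>2\ell,\ T_{2\ell}\text{ is connected}\}$ belongs to $\mathcal F_\tau$. It holds whp under $\mathbb P_0$, hence also under $\mathbb P_1$. On $E$, the tree and its weights are determined by $\mathcal F_\tau$. This proves the statement on total variation.

Finally, take $t=2\ell$. On $E$, the largest block has size $b\lesssim n\ell^{-15}$. By Cauchy–Schwarz, the posterior mean squared overlap of any estimator is at most the square root of
$$\frac1{n^2}\sum_{i,j}\pi_t(\sigma_i\sigma_j)^2\lesssim\frac bn+\frac{b^2}{n^2}(1+D_t)^2 ,$$
where we used (10). By (9), the expectation of the right side on $E$ tends to zero. ∎

### 4.3 Proof of Theorem 2.1(II)

Throughout, $\delta_0=\ell n^{-1/3}$, $\gamma=\ell^{-25}$ and $\varepsilon=n^{-1/3}\ell^{-30}$. We first show that a few additional edges barely change the tree.

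**Lemma 4.5.** *Split $[n]$ into one or two classes $V$ of size at least $n/3$. Suppose the edges arriving by time $3\ell$ are of two kinds.*

- *Regular edges lie within classes and arrive independently. In a class $V$, their arrival times have a common continuous distribution function $(t+o(\delta_0))/|V|$, uniformly for $t\le3\ell$.*
- *Given the regular edges and their times, each remaining pair is an extra edge independently, with probability at most $2\varepsilon/n$.*

*Then whp, for each class, $T$ has a subtree of regular edges covering all but $n\ell^{-27}$ nodes of the class.*

*Proof.* Whp the regular edges connect each class by time $3\ell$. After a deterministic time change, Lemma 4.2 applies to them with $\delta_0/2$ in place of $\delta_0$. Condition on their partition processes. In each class, define $G_0$, the pieces and the Kruskal tree using regular edges only. For $t\ge t_0$, the regular components $D$ other than the giants satisfy
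$$\chi:=\frac1n\sum_D|D|^2\lesssim\ell^4/\delta_0=o(1/\varepsilon).$$

For a piece $C$ attaching at time $t$, contract each regular component just before $t$ to a point. Keep all extra edges, including loops. Call $C$ *bad* if, in this multigraph, it lies on a cycle or is connected to a giant. Likewise, call $G_0$ bad if at time $t_0$ it lies on a cycle or is connected to the other giant.

If $C$ is not bad, extra edges create no new route between two of its nodes before time $t$, and no route from $C$ to the giant. So its regular tree and its attaching edge belong to $T$. Similarly, the regular tree on $G_0$ belongs to $T$ if $G_0$ is not bad.

Let $Z$ be the union of $C$ and the giants. The expected number of paths or cycles from $C$ to $Z$, through $j$ distinct intermediate components outside $Z$, is at most
$$|C||Z|(2\varepsilon/n)(2\varepsilon\chi)^j.$$
Summing over $j\ge0$, a piece is bad with probability $O(\ell^2\varepsilon/\delta_0)=O(\ell^{-29})$. In the same way, $G_0$ is bad with probability $O(\delta_0^2n\varepsilon)=o(1)$. These bounds hold given all the regular edges.

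By (4), $C_k$ has at most $na_k$ descendants in the regular tree in expectation. By (3), the expected number of descendants of bad pieces is $O(n\ell^{-28})$. Removing them leaves the required subtree, by Markov's inequality. ∎

**Power and recovery.** Condition on labels with $|M|\le\sqrt{n\ell}$, which holds whp. Apply Lemma 4.5 with the communities as classes and the edges between them as extra edges. The hypotheses hold because $0\le t-\Theta(t)\le\varepsilon$ for $t\le3\ell$.

We obtain two disjoint subtrees of $T$, and some edge separates them. Its cut differs from the true partition in at most $2n\ell^{-27}$ nodes. Thus $\Delta(T)\le\gamma$ whp. The sides of any two edges of a tree can be chosen to be nested. So the minimizing cut differs from this cut in at most $2\gamma n$ nodes, and the BE estimator recovers the communities.

**Type I error.** We use the renewal theorem of Neyman [13], which states the following. Put weights $w_j\ge0$ with sum one in uniformly random order. Let $\phi_j(x)$ be the probability that the partial sums first exceed $x$ at item $j$. For each $\eta>0$ there are $c,K'>0$ such that $\sum_j|\phi_j(x)-w_j|<\eta$ whenever $w_{\max}<c$ and $K'w_{\max}<x<1-K'w_{\max}$.

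**Lemma 4.6.** *Consider a sequence of weight vectors $w_1\ge w_2\ge\cdots$ with sum one, and numbers $m,\gamma'$ that may vary along the sequence. Suppose that $w_1\to0$, $\sum_{j>m}w_j\to0$ and $w_{2m}>4\gamma'>0$. Then, in uniformly random order, whp no partial sum lies within $\gamma'$ of $1/2$.*

*Proof.* Necessarily $m\to\infty$ and $\gamma'\to0$. Call the items $1,\dots,m$ large and the items $m+1,\dots,2m$ medium. Reveal the order until the partial sum first reaches $1/2-\gamma'$.

Whp at least $m/4$ medium items remain. To see this, generate the order from independent uniform positions in $[0,1]$. By Chebyshev's inequality, whp the weight in $[0,2/3]$ exceeds $1/2$, and at least $m/4$ medium items lie beyond $2/3$.

Let $E'$ be the event that this many remain and that the revealed sum is at most $1/2+\gamma'$. Given $E'$, the next item that is large or medium is medium with probability at least $1/5$. In that case, the level $1/2+2\gamma'$ is crossed by an item that is not large. By Neyman's theorem,
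$$\mathbb P(E')\le5\sum_{j>m}\phi_j(1/2+2\gamma')\to0.\qquad∎$$

Work under $\mathbb P_0$ on the event of Lemma 4.2, so that $g_0\asymp\ell n^{2/3}$. Call $C_k$ a *founder* if it attaches directly to $G_0$. Given the partition process, these events are independent, with probabilities $g_0/g_{k-1}$.

For a founder, let $w_k$ be its number of descendants divided by $n$. Put $w_k=0$ for other pieces. Then $\sum_kw_k=1-g_0/n=1-o(\gamma)$. By (4), the conditional mean of $w_k$ is
$$\mu_k=\frac{g_0a_k}{g_{k-1}}=g_0\Big(\frac1{g_{k-1}}-\frac1{g_k}\Big)\le\frac{c_k}{g_0}.\tag{11}$$

We need one estimate on small pieces. For $\ell^2\le\beta\le\ell^6$ and $1\le z\le\ell^2$, let $Y(\beta,z)$ be the total size of the pieces with
$$g_k\le\beta n^{2/3}\qquad\text{and}\qquad c_k<s:=n^{2/3}(\beta z)^{-2}.$$
These pieces attach between times $1$ and $1+O(\beta n^{-1/3})$. A component $C$ attaches to a giant of size at most $\beta n^{2/3}$ at rate $O(|C|\beta n^{-1/3})$. By (2), $\mathbb E_0\sum_{|C|<s}|C|^2\lesssim n^{4/3}/(\beta z)$ at such times. So the expectation of $Y(\beta,z)$, restricted to the event of Lemma 4.2, is
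$$O\big((\beta n^{-1/3})^2\,n^{4/3}/(\beta z)\big)=O(\beta n^{2/3}/z).\tag{12}$$

We now verify, in probability, the three hypotheses of Lemma 4.6 with $m=\lceil\ell^{10}\rceil$ and $\gamma'=2\gamma$. Normalizing the weights to sum to one does not affect them.

*All weights are small.* By (3) and (5), the conditional mean of $\sum_kw_k^2$ is at most
$$\sum_k\mu_k\Big(a_k+\sum_{j>k}a_j^2\Big)\lesssim1/\ell.$$

*The $m$ largest weights carry almost all the mass.* At most $m$ pieces have both $g_k\le\ell^2n^{2/3}$ and $c_k\ge\ell^{-8}n^{2/3}$. By (11), the sum of $\mu_k$ over all other pieces is at most $O(1/\ell)+Y(\ell^2,\ell^2)/g_0$. This tends to zero in probability by (12).

*At least $2m$ weights exceed $8\gamma$.* Consider the pieces with $\ell^6n^{2/3}/2\le g_k\le\ell^6n^{2/3}$. Their total size is of order $\ell^6n^{2/3}$, and each has size $O(\ell^{-10}n^{2/3})$. By (12) with $\beta=\ell^6$ and $z=\ell$, whp at least a constant times $\ell^{16}$ of them have $c_k\ge\ell^{-14}n^{2/3}$.

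Each of these is a founder with probability of order $\ell^{-5}$, independently. So whp at least a constant times $\ell^{11}$ of them are founders.

Let $j$ be the first index with $g_j\ge\ell^9n^{2/3}$. Each such founder has $X_j\gtrsim\ell^{-23}$, while $\sum_{i>j}a_i^2\lesssim\ell^{-25}$ by (3). By (5) and Chebyshev's inequality, its final weight is below $X_j/2$ with probability $O(\ell^{-2})$. Thus whp at least half of these founders have weight $\gtrsim\ell^{-23}$, which is more than required.

It remains to pass from the tree to a random order. Given the weights and the tree on $G_0$, the founders attach at independent uniform nodes $Z_k\in G_0$.

An edge outside the tree on $G_0$ cuts off at most $n\max_kw_k=o(n)$ nodes. An edge inside it, with side $S\subset G_0$, cuts off a fraction
$$\sum_kw_k1\{Z_k\in S\}+O(g_0/n)\tag{13}$$
of all nodes. In depth-first order on $G_0$, one side of each edge is an interval. Since $\sum_k w_k^2\to0$, Chebyshev's inequality on a fine fixed grid of intervals shows that (13) equals $|S|/g_0+o(1)$ in probability, uniformly over edges. So whp any edge witnessing $\Delta(T)\le\gamma$ has more than $g_0/3$ nodes of $G_0$ on each side.

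The edges with this last property lie on one path, since otherwise three of them would have disjoint sides. Hence $G_0$ has an ordering, depending only on its tree, in which one side of each such edge is an initial segment. Order the founders by the positions of the $Z_k$, breaking ties at random. This order is uniform and independent of the weights. By (13), an edge witnessing $\Delta(T)\le\gamma$ gives a partial sum within $2\gamma$ of $1/2$. Lemma 4.6 now gives $\mathbb P_0(\Delta(T)\le\gamma)\to0$. ∎

### 4.4 Proof of Theorem 2.2

Here $\theta\le0$ on $[0,3\ell]$, so $\Theta\le0$ and $h'\le0$. Step 1 of Section 4.2 did not use the condition on $\omega$, and we keep its notation.

Let $\widetilde{\mathbb P}$ be the law that draws the marked forest at time $3\ell$ from $\mathbb P_0$, and then draws $\sigma$ from $\nu_{3\ell}$. Under $\mathbb P_1$, the joint law of the labels and this forest has density $\Lambda_{3\ell}$ with respect to $\widetilde{\mathbb P}$. By (6),
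$$\mathrm{KL}(\mathbb P_1\|\widetilde{\mathbb P})\lesssim\frac1n\int_0^{3\ell}\Big\{\Big[\mathbb E_1\Big(M^2-\sum_CM_C^2\Big)\Big]_++\mathbb E_1N_s\Big\}ds.\tag{14}$$
We show that this is bounded. The expression in braces is at most $2n$, so it suffices to consider $s\ge s_0$ for a large constant $s_0\ge4$.

Put $\psi(s)=\mathbb E_1[\,|\mathcal C_s(1)|;\ |\mathcal C_s(1)|\le n/2\,]$. Then $\mathbb E_1N_s\le1+n\psi(s)$.

Let $M'$ be the sum of the labels in components of size at most $n/2$. At most one component is larger, so
$$M^2-\sum_CM_C^2\le M^2-(M-M')^2\le2MM'.$$
Given $\mathcal C_s(1)=S$ and the labels in $S$, the other labels $\sigma_j$ are independent, with laws proportional to $\prod_{i\in S}(1-h(s)\sigma_i\sigma_j)$. Their means are $O(s|S|/n)$. The conditional mean of $M$ is therefore $O(s|S|)$. By symmetry among the nodes, $\mathbb E_1MM'\lesssim ns\psi(s)$.

It remains to bound $\psi$. In (1), $y$ and $\sinh(\Theta y)$ have opposite signs, so $e^{-sx}|\sinh(\Theta y)|\lesssim r$. Since $\cosh\le1+|\sinh|$, we get $x\ge1-e^{-sx}-O(r)$. For $s\ge4$ and $x\le1/2$, we have $1-e^{-sx}\ge3x/2$. Thus, outside probability $n^{-10}$, every component of size at most $n/2$ has size $O(\ell^2)$.

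For $k=O(\ell^2)$, count spanning trees of the component and average over the labels outside it. This gives
$$\mathbb P_1(|\mathcal C_s(1)|=k)\le\binom{n-1}{k-1}k^{k-2}\Big(\frac{2s}n\Big)^{k-1}\Big(e^{-sk/n}\cosh\frac{sk}n\Big)^{n-k}\le\frac{e^k(2s)^{k-1}e^{-sk/2}}k .$$
Hence $\psi(s)\lesssim e^{-s/2}+n^{-9}$ for $s\ge s_0$, and (14) is $O(1)$.

For any event $E$, the entropy inequality gives
$$\mathbb P_1(E)\log\frac1{\widetilde{\mathbb P}(E)}\le\mathrm{KL}(\mathbb P_1\|\widetilde{\mathbb P})+\log2.$$
So events concerning $\sigma$ and the marked forest that hold whp under $\widetilde{\mathbb P}$ also hold whp under $\mathbb P_1$.

**(I)** Suppose a test has type I error tending to zero. Under $\widetilde{\mathbb P}$, whp $T_{3\ell}$ is connected and the test accepts it. The same then holds under $\mathbb P_1$, so the power tends to zero.

**(II)** Now $\omega(3\ell)=n\bar P(x_{3\ell})\le n^{-1/3}\ell^{-30}$. Under $\mathbb P_0$, apply Lemma 4.5 with one class. The regular edges are those of mark $-1$, and the extra edges are those of mark $0$. Whp the forest is connected and one block covers $n-o(n)$ nodes. Under $\nu_{3\ell}$, the labels alternate along every edge of this block. So the two-colouring has overlap $1-o(1)$ whp under $\widetilde{\mathbb P}$, and hence under $\mathbb P_1$. ∎

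### 4.5 Proof of Corollary 2.3 and Corollary 3.1

Suppose $p\ge q$ for large $x$, so that $\rho\ge1$. For $t\in\{1,3\ell\}$, we have $t/n\le\bar P(x_t)\le2t/n$. Hence
$$\omega(t)=n\bar Q(x_t)=n^{1-\rho+o(1)}.$$
Theorem 2.1(I) applies if $\rho<4/3$, and Theorem 2.1(II) applies if $\rho>4/3$.

If $p\le q$ for large $x$, then $\rho\le1$ and $\omega(t)=n\bar P(x_t)=n^{1-1/\rho+o(1)}$. Theorem 2.1(I) applies if $\rho>3/4$, and Theorem 2.2 gives the case $\rho<3/4$. This proves Corollary 2.3.

In Corollary 3.1, the level follows from exchangeability under $H_0$. By Theorem 2.1(II), whp under $\mathbb P_1$ we have $\Delta(T)\le\ell^{-25}$, while all $B$ simulated values exceed $\ell^{-25}$. ∎
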